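# Federated Estimation of a Single Model Coefficient: Minimax Rates under Local Privacy and Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated study often fits a $d$-dimensional model in order to report one number, such as a regression coefficient. Under local privacy or a bit budget, learning the whole model is much more expensive than learning a scalar mean. For fixed $d$, a single coefficient can be estimated asymptotically at the scalar rate. How many clients this takes has been unknown, even for least squares. We determine the minimax squared error for $s$-smooth estimating equations. Up to logarithmic factors, it is

$$\min\Big\{1,\ \frac1{n\min\{\beta,1\}}+\frac{d^3}{(n\beta)^2}+\Big(\frac{d^2}{n\beta}\Big)^s\Big\},$$

where $n$ is the number of clients, $\beta=b$ for $b$-bit messages, and $\beta=\min\{\varepsilon,\varepsilon^2\}$ for $\varepsilon$-local privacy. In particular, about $d^3$ one-bit clients are necessary and sufficient to estimate a least-squares coefficient at the dimension-free rate. Our algorithm, FedLift, extends the multi-sequence approach to local hypergradients and uses $O(\log n)$ rounds. The lower bound allows arbitrary interaction. We also show that non-interactive protocols never reach the dimension-free rate.

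## 1 Introduction

Many learning procedures, including least squares, logistic regression and smooth convex risk minimization, look for the zero of a mapping that is observed with noise. In the federated version, $n$ clients hold independent data $\xi_1,\dots,\xi_n\sim P$. Given a mapping $h(\cdot\,;\xi):\mathbb R^d\to\mathbb R^d$ and a unit vector $u$, we study the estimation of

$$\psi(P)=\langle u,w^\star\rangle,\qquad\text{where}\quad H(w^\star)=0,\quad H(w):=\mathbb E_P\,h(w;\xi). \tag{Fed-Coef}$$

Each client either sends at most $b\le d$ bits or requires $\varepsilon$-local differential privacy (LDP) with $\varepsilon\le d$. We describe both constraints by a *budget*, $\beta=b$ or $\beta=\min\{\varepsilon,\varepsilon^2\}$.

When the noise has unit size in every direction, the whole vector costs squared error of order $d^2/(n\beta)$, already in mean estimation [3, 4, 5]. A bounded scalar mean costs only $1/(n\min\{\beta,1\})$. Duchi and Ruan [6] showed that a private one-step correction attains the scalar rate for functionals in exponential-family models, as $n\to\infty$ with $d$ fixed. This leaves a basic question open: *how many clients are needed before the other $d-1$ coordinates stop mattering, and what is the best error before that point?*

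**Challenge of Nuisance Coordinates in (Fed-Coef).** A client could report a single scalar if it knew $w^\star$ and the appropriate row of the inverse Jacobian of $H$. Both are global $d$-dimensional objects, and estimates of them carry squared error $d^2/(n\beta)$. For $\beta\le1$, the usual bound on the remainder of a one-step correction is therefore negligible only when $n\beta\gtrsim d^4$. Higher-order corrections involve inverse Jacobians and derivative tensors, which clients cannot afford to send. Lower bounds are also delicate. An interactive protocol may spend its entire budget on the target, so the hardness of learning $w^\star$ does not imply that $\psi$ is hard.

We start from an idea in FedMSA, due to Tarzanagh, Li, Sharma and Oymak [1], who build on [2]. They replace an inverse Hessian by an auxiliary sequence. The problem becomes a chain of equations, each an average over clients, and a client that receives the auxiliary variable can evaluate a hypergradient locally. We apply this construction to every order of the expansion of $w^\star$.

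**Contributions:**

- **A New Algorithm: FedLift.** We write the bias of a pilot estimate as a triangular system of $d$-dimensional equations and solve it from one short message per client. This attains the rate in the abstract (Theorem 3.1).
- **Matching Lower Bounds.** All three terms are necessary for fully interactive protocols (Theorem 3.2). The first two already occur in least squares, and the third in strongly convex risk minimization.
- **Necessity of Interaction.** Non-interactive protocols incur error $\Omega(\min\{1,d/(n\beta)\})$ at every sample size (Theorem 3.3).
- **Efficiency with Few Bits.** Above the threshold, $O(\log\log n)$ bits per client recover the classical asymptotic variance of the centralized estimator (Corollary 3.2).

| Setting | Squared error | First term dominates when |
|---|---|---|
| Whole mean vector [4, 5] | $d^2/N$ | not applicable |
| One-step correction [6] | $1/N$ asymptotically, $d$ fixed | not determined |
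| Non-interactive (Theorem 3.3) | at least $d/N$ | not applicable |
| **Minimax, $1<s\le3$** | $1/N+(d^2/N)^s$ | $N\gtrsim d^{2s/(s-1)}$ |
| **Minimax, $s>3$** | $1/N+d^3/N^2+(d^2/N)^s$ | $N\gtrsim d^3$ |

*Table 1: Rates for $\beta\le1$ and $N=n\beta\ge d^2$, omitting logarithms.*

## 2 Our Setting and Proposed Algorithm

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear map. The $j$th derivative in $w$ is $D^j$. Logarithms are natural unless a base is shown, and $n,d\ge2$.

**Definition 2.1 (Protocols).** A protocol uses a public random seed, produces a transcript $M$, and outputs a function of the two. For each seed, the conditional density of $M$ given the data has the form $\prod_{i=1}^n f_i(m,\xi_i)$ with $f_i\ge0$. The protocol is:

- *$b$-bit* if, for each seed, $M$ takes at most $2^{nb}$ values;
- *$\varepsilon$-LDP* if $f_i(m,\xi)\le e^\varepsilon f_i(m,\xi')$ for all $i,m,\xi,\xi'$;
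- *non-interactive* if $M=(M_1,\dots,M_n)$, where $M_i$ depends only on $\xi_i$, the seed and private coins.

The product form is the standard rectangle property of blackboard protocols. Clients may speak repeatedly and in an adaptive order.

### 2.1 The Proposed Framework: FedLift

The algorithm uses the constants $s,\lambda,L,R$ and the convex set $\mathcal W$ from Section 3. Put $k=\lceil s\rceil-1$. Given a pilot estimate $\bar w$, write $g=H(\bar w)$, $J=DH(\bar w)$ and $H_l=D^lH(\bar w)$. Let $\mathcal C_j$ be the set of tuples $(j_1,\dots,j_l)$ of $l\ge2$ positive integers with sum $j$. Consider the system

$$
\begin{aligned}
&J^\top v-u=0,\qquad Jz^1+g=0,\\
&Jz^j+\sum_{(j_1,\dots,j_l)\in\mathcal C_j}\frac1{l!}H_l[z^{j_1},\dots,z^{j_l}]=0,\qquad 2\le j\le k.
\end{aligned}\tag{1}
$$

Each equation is an average of client mappings and depends only on its own variable and earlier ones. Taylor expansion suggests the approximation

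$$\psi\approx\langle u,\bar w\rangle-\langle v,g\rangle+\sum_{j=2}^k\langle u,z^j\rangle .$$

FedLift estimates the right side using the following routines.

**Encoding.** In the $b$-bit model, set $q=b$ and $\rho=1$. Under LDP, set $q=\lceil\varepsilon\rceil$ and $\rho=\tanh(\varepsilon/(2q))$. Since $\tanh t\ge2t/3$ on $[0,1/2]$, in both cases

$$q\rho^2\ge\beta/18,\qquad \rho^2\ge\min\{\beta,1\}/36. \tag{2}$$

To *encode a number $x$ with range $B$*, a client clips $x/B$ to $[-1,1]$ and sends a random sign whose mean is $\rho$ times the clipped value. The server decodes by multiplying the sign by $B/\rho$. If $B=0$, the decoded value is zero. Let $\Lambda=e(2\log n)^s$.

**Query$(\phi,\sigma)$** estimates $\mathbb E\phi(\xi)\in\mathbb R^d$ from $n_1$ fresh clients. Divide the coordinates into $\lceil d/q\rceil$ blocks of size at most $q$, and assign $\lfloor n_1/\lceil d/q\rceil\rfloor$ clients to each block. Each client independently encodes the coordinates of $\phi(\xi)$ in its block, with range $\Lambda\sigma$. Return the coordinatewise averages of the decoded values.

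**Solve$(a)$** sets $\eta=\lambda/L^2$, $T=\lceil2(L/\lambda)^2\log n\rceil$ and $z_0=0$. It returns $z_T$, where

$$z_{t+1}=z_t-\eta\big(\mathrm{Query}(Dh(\bar w;\cdot)z_t,\ L\|z_t\|)-a\big).$$

The routine $\mathrm{Solve}^\top$ uses $Dh^\top$ in place of $Dh$.

**Term$(j)$** estimates $z^j$. For $j=1$, it returns $\mathrm{Solve}(-\mathrm{Query}(h(\bar w;\cdot),L))$. For $j\ge2$ and each $\mathbf j=(j_1,\dots,j_l)\in\mathcal C_j$, it makes separate calls $X_i=\mathrm{Term}(j_i)$, $i\le l$, and computes

$$Y_{\mathbf j}=\mathrm{Query}\Big(D^lh(\bar w;\cdot)[X_1,\dots,X_l],\ L\prod_i\|X_i\|\Big).$$

It then returns $\mathrm{Solve}(-\sum_{\mathbf j}Y_{\mathbf j}/l!)$.

> **Algorithm 1: FedLift**
>
> 1. Make $2k+3$ independent runs of $T$ steps of
> $$w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-\eta\,\mathrm{Query}(h(w_t;\cdot),L)\big),\qquad w_0=0.$$
> 2. Around each endpoint, find the smallest ball containing $k+2$ endpoints. Let $\bar w$ be the endpoint with the smallest such ball.
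> 3. Compute $\hat v=\mathrm{Solve}^\top(u)$ and $\hat z^j=\mathrm{Term}(j)$ for $2\le j\le k$.
> 4. Every remaining client encodes $\langle\hat v,h(\bar w;\xi_i)\rangle$ with range $\Lambda L\|\hat v\|$. Let $S$ be the average decoded value.
> 5. Output $\hat\psi$, the projection onto $[-R,R]$ of
> $$\tilde\psi=\langle u,\bar w\rangle-S+\sum_{j=2}^k\langle u,\hat z^j\rangle.$$

For fixed $s,\lambda,L$, the algorithm calls Query a deterministic number $K=O(\log n)$ of times. We take

$$n_1=\lfloor n/(2K)\rfloor,\qquad \omega=\frac{144\Lambda^2d}{n_1\beta}.\tag{3}$$

If $n_1=0$ or $d\omega>1/2$, the algorithm simply outputs zero.

**Local Hypergradients.** At $\bar w=w^\star$, the scalar $-\langle v,h(\bar w;\xi_i)\rangle$ is the derivative of $\psi$ with respect to the weight of client $i$. Evaluating it on the client lets Step 4 use all remaining clients on one direction. The noisier vector estimates enter the error only through products of small quantities.

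**Communication and Privacy.** There are $O(\log n)$ rounds, and each client sends at most $q$ bits, once. In the private version, each bit has likelihood ratio at most $(1+\rho)/(1-\rho)=e^{\varepsilon/q}$. The protocol is therefore $\varepsilon$-LDP for arbitrary data.

### 2.2 Federated Regression and Bilevel Objectives

Least squares corresponds to $\xi=(X,Y)$ and $h(w;\xi)=X(\langle X,w\rangle-Y)$. Here $w^\star$ is the best linear predictor, and the linear model need not be correct. Logistic regression replaces $\langle X,w\rangle$ by its sigmoid.

The outer value $\mathbb Ef(w^\star;\xi)$ of a bilevel problem, such as a validation loss, is also covered. It becomes a coordinate after one more equation is appended to $h$; see Corollary 3.3.

## 3 Convergence Analysis

Fix $s>1$ and a known closed convex set $\mathcal W$ with $0\in\mathcal W\subseteq\{\|w\|\le R\}$. We assume that $h(\cdot\,;\xi)$ is $k$ times continuously differentiable near $\mathcal W$, and that $D^jH=\mathbb ED^jh$ for $j\le k$.

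**Assumption 1 (Monotonicity).** $H$ has a zero $w^\star\in\mathcal W$, and $\langle v,DH(w)v\rangle\ge\lambda\|v\|^2$ for all $v$ and all $w\in\mathcal W$, where $\lambda>0$.

**Assumption 2 (Tails).** For $0\le j\le k$, $w\in\mathcal W$, unit vectors $v_0,\dots,v_j$ and $p\ge2$,

$$\big(\mathbb E|\langle v_0,D^jh(w;\xi)[v_1,\dots,v_j]\rangle|^p\big)^{1/p}\le L(p/2)^s.$$

**Assumption 3 (Smoothness).** $\|D^kH(w)-D^kH(w')\|\le L\|w-w'\|^{s-k}$ on $\mathcal W$.

By Hölder's inequality, least squares and logistic regression with sub-Gaussian data satisfy Assumptions 2 and 3 for every $s$, with $L$ independent of $d$.

Define

$$\mathfrak R=\sup_{h,\mathcal W,u}\ \inf_{\text{protocols}}\ \sup_P\ \mathbb E(\hat\psi-\psi(P))^2,$$

where protocols have budget $\beta$ and $P$ ranges over laws satisfying Assumptions 1–3. Let

$$\Phi=\min\Big\{1,\ \frac1{n\min\{\beta,1\}}+\frac{d^3}{(n\beta)^2}+\Big(\frac{d^2}{n\beta}\Big)^s\Big\}.$$

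Below, $C$ and $c$ denote positive constants that depend only on $s,\lambda,L,R$.

**Theorem 3.1 (Upper bound).** Under Assumptions 1–3, Algorithm 1 satisfies

$$\mathbb E(\hat\psi-\psi)^2\le C(\log n)^{(2s+1)\max\{s,2\}}\,\Phi.$$

**Theorem 3.2 (Lower bound).** There is a constant $L_0(s)$ such that $\mathfrak R\ge c\,\Phi$ whenever $\lambda\le1/2$, $R\ge1$ and $L\ge L_0(s)$.

For the next two results, let $\mathcal P_{\rm LS}$ be the class of least-squares problems with $u=e_1$, $\mathbb EXX^\top\succeq I/2$ and $\|w^\star\|\le1$, in which $(X,Y)$ has sub-Gaussian norm at most a sufficiently large absolute constant.

**Theorem 3.3 (No interaction).** Every non-interactive protocol has worst-case squared error at least $c\min\{1,d/(n\beta)\}$ on $\mathcal P_{\rm LS}$.

**Corollary 3.1 (Least squares).** Fix $\delta>0$. If $n\beta\ge d^{2+\delta}$, the minimax squared error on $\mathcal P_{\rm LS}$ is

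$$\frac1{n\min\{\beta,1\}}+\frac{d^3}{(n\beta)^2},$$

up to a constant and a power of $\log n$ that depend only on $\delta$.

**Corollary 3.2 (Efficiency).** Consider a sequence of problems satisfying Assumptions 1–3 with fixed constants and $n\to\infty$. Suppose that $(s+1)\log_2\log n\le b\le d$ and

$$n\ge(\log n)^{C_s}\max\{d^3/b^2,\ (d^2/b)^{s/(s-1)}\}$$

for a sufficiently large $C_s$. Then a $b$-bit version of FedLift satisfies

$$\sqrt n(\tilde\psi-\psi)=-\frac1{\sqrt n}\sum_{i=1}^n\langle v^\star,h(w^\star;\xi_i)\rangle+o_P(1),\qquad v^\star=DH(w^\star)^{-\top}u.$$

**Corollary 3.3 (Bilevel values).** Suppose Assumptions 1–3 hold, and a scalar function $f(w;\xi)$ satisfies the same differentiability, tail and smoothness conditions. Then $\mathbb Ef(w^\star;\xi)$ can be estimated at the rate of Theorem 3.1.

**Comparison with previous results.** For $\beta\le1$, the first term of the rate dominates exactly when $n\beta\gtrsim d^{\max\{3,\,2s/(s-1)\}}$. The $d^4$ requirement of a one-step analysis is thus sharp at $s=2$. Further smoothness lowers it, but only to $d^3$.

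This differs from unconstrained estimation of smooth functionals, where the rate is $1/n+(d/n)^s$ [13]. There, enough smoothness brings the threshold arbitrarily close to the sample size needed for consistency. Under our constraints, $w^\star$ is learnable at $n\beta\approx d^2$, yet a further factor of $d$ is needed even for a quadratic loss. At $b=d$, our formula reduces to the unconstrained rate, and we claim no novelty for that endpoint.

## 4 Related Work

Two lines of research are closest to this paper. We also record the origins of our proof techniques.

**Estimation under Information Constraints.** Minimax rates for vector estimation were developed in [3], and for interactive protocols in [4, 5]. Duchi and Ruan [6] and Rohde and Steinberger [7] relate private functional estimation to a modulus of continuity in total variation. Step 4 of FedLift is a private one-step correction in the sense of [6]. Butucea, Rohde and Steinberger [8] show that interaction helps for the integrated square of a density, by privatizing a data-dependent linear functional. Power sums and entropy of discrete distributions are treated in [9, 10]. Auddy, Cai and Chakraborty [11] study interaction in private regression with vertically partitioned data. To our knowledge, none of these works determines the dimension dependence of (Fed-Coef).

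**Higher-Order Bias Correction.** Smoothness thresholds in functional estimation go back to Ibragimov, Nemirovski and Khasminskii; see [12]. Placing independent estimates in the arguments of a Taylor term is the device of Koltchinskii and Li [13]. Related constructions appear in [14, 15]. Lin et al. [16] analyze the jackknife for high-dimensional estimating equations, and recursions similar to (1) underlie the higher-order infinitesimal jackknife [17]. These methods assume access to the raw data. From FedMSA [1] we take the chain of averaged equations and the local evaluation of hypergradients. We do not need its momentum or its repeated local steps.

**Lower-Bound Techniques.** Our information bound combines Borell's reverse hypercontractivity [18] with a mixture argument in the style of Barron [19]. Reverse hypercontractivity was used for information-theoretic converses in [20]. The proof of the middle term is inspired by the anti-concentration of inner products in the Gap-Hamming problem [21]. The last term uses the inner-product extractor [22] and the connection between discrepancy and information [23].

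## 5 Conclusions and Discussion

We determined, up to logarithms, the cost of estimating one coefficient of a smooth model under local privacy or limited communication. Coupled auxiliary sequences attain this cost, and no amount of interaction improves it.

Several questions remain. We have not optimized the logarithms or the dependence on $s$ and $L/\lambda$. The privacy lower bound is for pure LDP. The loss that forces the third term is constructed for that purpose, and particular models may be easier, as Corollary 3.1 shows. Finally, we do not know whether a constant number of rounds suffices.

## References

1. D. A. Tarzanagh, M. Li, P. Sharma, S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648.
2. M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
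3. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
4. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
5. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
6. J. Duchi, F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756.
7. A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. Ann. Statist., 2020.
8. C. Butucea, A. Rohde, L. Steinberger. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. arXiv:2003.04773.
9. C. Butucea, Y. Issartel. Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940.
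10. Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063.
11. A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
12. A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lecture notes, 2000.
13. V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
14. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
15. W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
16. L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
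17. R. Giordano, M. Jordan, T. Broderick. A higher-order Swiss army infinitesimal jackknife. Preprint, 2019.
18. C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
19. A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. Bayesian Statistics 6, 1998.
20. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., 2020.
21. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
22. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
23. M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. Algorithmica, 2016.
24. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
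25. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

---

# Appendix

## A Proof for the Upper Bound

If $n_1=0$, then $n\le C$, and Theorem 3.1 follows from $\Phi\ge1/n$. Otherwise $n_1\ge n/(4K)$, so

$$\omega\le C(\log n)^{2s+1}\frac d{n\beta}.\tag{4}$$

If $d\omega>1/2$, the error is at most $R^2\min\{1,(2d\omega)^s\}$, and the theorem follows from (4). We therefore assume $d\omega\le1/2$. Since $\beta\le d$, definition (3) gives $n\ge n_1\ge144d$ and $d\omega\ge1/n$.

Every call $\mathrm{Query}(\phi,\sigma)$ satisfies, conditionally on the past,

$$\big(\mathbb E|\langle v,\phi(\xi)\rangle|^p\big)^{1/p}\le\sigma(p/2)^s\qquad(\|v\|=1,\ p\ge2).\tag{5}$$

This follows from Assumption 2. The scalar in Step 4 obeys the same bound with $\sigma=L\|\hat v\|$.

We analyze an *ideal process*, in which a number outside its encoding range is decoded exactly. In this process, encoding is always unbiased and has conditional variance at most $B^2/\rho^2$. Markov's inequality with $p=4\log n$ shows that each number leaves its range with conditional probability at most $n^{-4}$. At most $nq\le n^2$ numbers are encoded. The ideal and actual processes can thus be coupled to agree with probability at least $1-n^{-2}$, and their squared errors differ in expectation by at most $4R^2n^{-2}$. The lemmas below concern the ideal process.

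### A.1 Auxiliary Lemmas

**Lemma A.1 (Queries).** Conditionally on the past, $\mathrm{Query}(\phi,\sigma)$ has mean $\mathbb E\phi(\xi)$ and covariance at most $\sigma^2\omega I$.

*Proof.* Unbiasedness is immediate. Different blocks use different clients, so the covariance is block diagonal. Given a client's datum, its encoding errors are independent and centered. By (5), its decoded block therefore has covariance at most

$$\sigma^2(1+\Lambda^2/\rho^2)I\preceq(2\sigma^2\Lambda^2/\rho^2)I.$$

Each block has at least $n_1q/(4d)$ clients. Now apply (2). ∎

Put $\gamma^2=1-\lambda^2/L^2$. Assumption 2 gives $\|D^jH\|\le L$ on $\mathcal W$ for $j\le k$. Together with Assumption 1, this yields

$$\|I-\eta DH(w)\|\le\gamma,\qquad \eta^2L^2=1-\gamma^2,\qquad\gamma^T\le1/n.\tag{6}$$

The next lemma uses the selection rule of Nemirovski and Yudin; see [24].

**Lemma A.2 (Pilot).** $\mathbb E\|\bar w-w^\star\|^{2s}\le C(d\omega)^s$.

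*Proof.* By (6), the map $w\mapsto w-\eta H(w)$ is $\gamma$-Lipschitz on $\mathcal W$. Projection is nonexpansive, so Lemma A.1 gives

$$\mathbb E\|w_{t+1}-w^\star\|^2\le\gamma^2\,\mathbb E\|w_t-w^\star\|^2+(1-\gamma^2)d\omega.$$

Each endpoint thus has mean squared error at most $R^2n^{-2}+d\omega\le Cd\omega$.

Suppose that $k+2$ endpoints lie within distance $t$ of $w^\star$. The ball selected in Step 2 then has radius at most $2t$ and contains one of them. Hence $\|\bar w-w^\star\|\le3t$. Otherwise, at least $k+2$ independent endpoints are farther than $t$ from $w^\star$. Therefore

$$\Pr(\|\bar w-w^\star\|>3t)\le2^{2k+3}(Cd\omega/t^2)^{k+2}.$$

Integrating this tail proves the claim, because $k+2>s$. ∎

For the rest of this subsection, condition on $\bar w$. Set

$$\Delta=w^\star-\bar w,\qquad r=\|\Delta\|\le2R,\qquad A=\eta\sum_{t<T}(I-\eta J)^t.$$

Since $AJ=I-(I-\eta J)^T$ and $\|J^{-1}\|\le1/\lambda$, we have $\|AJ-I\|\le1/n$ and $\|A\|\le2/\lambda$.

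**Lemma A.3 (Linear systems).** For fixed $a$, $\mathrm{Solve}(a)$ has mean $Aa$ and covariance at most $8\lambda^{-2}\omega\|a\|^2I$. The same holds for $\mathrm{Solve}^\top(a)$, with mean $A^\top a$.

*Proof.* The means obey $\mathbb Ez_{t+1}=(I-\eta J)\mathbb Ez_t+\eta a$. Thus $\mathbb Ez_T=Aa$ and $\|\mathbb Ez_t\|\le2\|a\|/\lambda$ for all $t$. Let $V_t=\|\mathrm{Cov}(z_t)\|$. The law of total covariance, Lemma A.1 and (6) give

$$V_{t+1}\le\gamma^2V_t+(1-\gamma^2)\,\omega\big(4\lambda^{-2}\|a\|^2+dV_t\big).$$

Since $V_0=0$ and $d\omega\le1/2$, induction gives $V_t\le8\lambda^{-2}\omega\|a\|^2$. The transposed case is identical. ∎

Define the approximate solution of (1) by

$$\delta_1=-Ag,\qquad\delta_j=-A\sum_{\mathcal C_j}\frac1{l!}H_l[\delta_{j_1},\dots,\delta_{j_l}].$$

**Lemma A.4 (Expansion).** For $j\le k$, $\|\delta_j\|\le Cr^j$. Moreover, $\|\Delta-\sum_{j\le k}\delta_j\|\le C(r^s+1/n)$.

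*Proof.* We have $\|g\|\le Lr$, and the first claim follows by induction.

Let $\mathcal N(x)=\sum_{l=2}^kH_l[x,\dots,x]/l!$. Taylor's theorem, Assumption 3 and $H(w^\star)=0$ give $\|g+J\Delta+\mathcal N(\Delta)\|\le Lr^s$. Multiplying by $A$ yields

$$\|\Delta+A(g+\mathcal N(\Delta))\|\le C(r^s+1/n).\tag{7}$$

Write $\Delta_i=\sum_{j\le i}\delta_j$, with $\Delta_0=0$. For $i<k$, expand $\mathcal N(\Delta_i)$ by multilinearity. The terms whose indices sum to at most $i+1$ are exactly those defining $\delta_2,\dots,\delta_{i+1}$. The remaining terms have total norm at most $Cr^{i+2}$. Hence

$$\|\Delta_{i+1}+A(g+\mathcal N(\Delta_i))\|\le Cr^{i+2}.\tag{8}$$

Both $\Delta$ and $\Delta_i$ have norm at most $Cr$, so $\|\mathcal N(\Delta)-\mathcal N(\Delta_i)\|\le Cr\|\Delta-\Delta_i\|$. Combining this with (7) and (8), we obtain

$$\|\Delta-\Delta_{i+1}\|\le C\big(r\|\Delta-\Delta_i\|+r^{i+2}+r^s+1/n\big).$$

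Induction gives $\|\Delta-\Delta_k\|\le C(r^{k+1}+r^s+1/n)$. Finally, $k+1\ge s$ and $r\le2R$. ∎

The next lemma bounds the variance in each direction. This is smaller by a factor of $d$ than the total variance, and it produces the middle term of $\Phi$.

**Lemma A.5 (Coupled sequences).** Let $\vartheta^2=r^2+d\omega$. For $j\le k$, the output $X$ of $\mathrm{Term}(j)$ satisfies

$$\mathbb EX=\delta_j,\qquad\|\mathrm{Cov}(X)\|\le C\omega\vartheta^{2j-2},\qquad\mathbb E\|X\|^2\le C\vartheta^{2j}.$$

*Proof.* The third claim follows from the first two and Lemma A.4, because $\mathbb E\|X\|^2\le\|\mathbb EX\|^2+d\|\mathrm{Cov}(X)\|$. Note also that $\vartheta\le C$.

We use induction on $j$. Let $a$ be the argument of the final call to Solve. We first show that

$$A\,\mathbb Ea=\delta_j,\qquad\|\mathbb Ea\|\le Cr^j,\qquad\|\mathrm{Cov}(a)\|\le C\omega\vartheta^{2j-2}.\tag{9}$$

For $j=1$, this follows from Lemma A.1.

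For $j\ge2$, fix $\mathbf j\in\mathcal C_j$. The vectors $X_1,\dots,X_l$ use disjoint clients and are independent. Hence $\mathbb EY_{\mathbf j}=H_l[\delta_{j_1},\dots,\delta_{j_l}]$. For a unit vector $v$, the law of total variance, Lemma A.1 and the Efron–Stein inequality give

$$
\begin{aligned}
\mathrm{Var}\langle v,Y_{\mathbf j}\rangle
&\le L^2\omega\prod_i\mathbb E\|X_i\|^2+\mathrm{Var}\langle v,H_l[X_1,\dots,X_l]\rangle\\
&\le C\omega\vartheta^{2j}+L^2\sum_i\|\mathrm{Cov}(X_i)\|\prod_{i'\ne i}\mathbb E\|X_{i'}\|^2
\le C\omega\vartheta^{2j-2}.
\end{aligned}
$$

Summing over the boundedly many tuples proves (9).

By (9), $\mathbb E\|a\|^2\le C\vartheta^{2j}$. Lemma A.3 now gives $\mathbb EX=\delta_j$ and

$$\|\mathrm{Cov}(X)\|\le\|A\|^2\|\mathrm{Cov}(a)\|+8\lambda^{-2}\omega\,\mathbb E\|a\|^2\le C\omega\vartheta^{2j-2}.\qquad∎$$

### A.2 Proof of Theorem 3.1

Condition on $\bar w$. By Lemma A.3,

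$$\mathbb E\hat v=A^\top u,\qquad\|\mathrm{Cov}(\hat v)\|\le C\omega,\qquad\mathbb E\|\hat v\|^2\le C.$$

Since $\mathbb E[S\mid\hat v]=\langle\hat v,g\rangle$, we have $\mathbb ES=-\langle u,\delta_1\rangle$. At least $n/2$ clients take part in Step 4, so

$$\mathrm{Var}(S)\le g^\top\mathrm{Cov}(\hat v)g+\frac{C\Lambda^2}{n\rho^2}\le C\omega r^2+\frac{C\Lambda^2}{n\rho^2}.$$

By Lemma A.5, the conditional bias of $\tilde\psi$ is $\langle u,\sum_{j\le k}\delta_j-\Delta\rangle$, which Lemma A.4 controls. Each $\langle u,\hat z^j\rangle$ with $j\ge2$ has variance at most $C\omega\vartheta^2$. Consequently,

$$\mathbb E[(\tilde\psi-\psi)^2\mid\bar w]\le C\Big(r^{2s}+n^{-2}+\omega(r^2+d\omega)+\frac{\Lambda^2}{n\rho^2}\Big).$$

Taking expectations and using Lemma A.2 gives

$$\mathbb E(\tilde\psi-\psi)^2\le C\Big((d\omega)^s+d\omega^2+\frac{\Lambda^2}{n\rho^2}\Big).$$

Projection onto $[-R,R]$ cannot increase the error and caps it at $4R^2$. Returning to the actual process adds at most $4R^2n^{-2}$. Substituting (2) and (4) completes the proof. ∎

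## B Proofs for the Lower Bounds

We bound Bayes risks, so we may fix the public seed unless stated otherwise. We may also reveal additional variables to the estimator. Throughout, $\mathcal W$ is the unit ball and $u=e_1$.

### B.1 Auxiliary Lemmas

Fix types $\zeta_1,\dots,\zeta_n\in\{1,2\}$ and a protocol of budget $\beta$ with inputs $Z_i\in\mathbb R^p$. For $\mu=(\mu^1,\mu^2)\in\mathbb R^{2p}$, let $\mathsf P_{\mu,\sigma^2}$ be the law of its transcript when the inputs are independent and $Z_i\sim N(\mu^{\zeta_i},\sigma^2I)$.

The first lemma compares independent noise at each client with a random shift shared by all clients of a type.

**Lemma B.1 (Shared shifts).** For all $\mu$ and all $\sigma,\tau>0$,

$$\mathbb E_{\nu\sim N(\mu,\tau I)}\,\mathrm{KL}(\mathsf P_{\mu,\sigma^2+\tau}\,\|\,\mathsf P_{\nu,\sigma^2})\le n\beta\tau/\sigma^2.$$

*Proof.* Let $G,G^1,G^2$ be independent standard Gaussian vectors in $\mathbb R^p$. Fix a transcript $m$ with positive finite density under $\mathsf P_{\mu,\sigma^2+\tau}$. Define

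$$F_i(x)\propto f_i\big(m,\ \mu^{\zeta_i}+\sqrt{\sigma^2+\tau}\,x\big),\qquad\mathbb EF_i(G)=1,$$

and put $E_i(m)=\mathbb E[F_i(G)\log F_i(G)]$.

Write $t^2=\tau/(\sigma^2+\tau)$ and $\nu=\mu+\sqrt\tau(G^1,G^2)$. The product form in Definition 2.1 shows that the ratio of the densities of $\mathsf P_{\nu,\sigma^2}$ and $\mathsf P_{\mu,\sigma^2+\tau}$ at $m$ is $\prod_iU_tF_i(G^{\zeta_i})$, with $U_t$ as in Lemma D.1. That lemma gives

$$\mathbb E\log U_tF_i(G)\ge\frac{\log\mathbb EF_i(G)^{1-t^2}}{1-t^2}\ge-\frac{t^2}{1-t^2}E_i(m).$$

The second step is Jensen's inequality under the measure with Gaussian density $F_i$. Since $t^2/(1-t^2)=\tau/\sigma^2$, it remains to show that $\mathbb E\sum_iE_i(M)\le n\beta$ under $\mathsf P_{\mu,\sigma^2+\tau}$.

Given $M=m$, the standardized inputs are independent, with densities $F_i$ relative to the Gaussian measure. Therefore $\mathbb E\sum_iE_i(M)=I(Z_1,\dots,Z_n;M)$. For a $b$-bit protocol, this is at most $nb\log2$.

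Under LDP, the values of $F_i$ lie in an interval $[a,ae^\varepsilon]$ with $a\le1$. Thus $E_i\le\varepsilon$. For $\varepsilon\le1$, we also have $E_i\le\mathrm{Var}\,F_i(G)\le(e^\varepsilon-1)^2/4\le\varepsilon^2$. ∎

The resulting information bound holds for every bounded prior. We will need it both for a cube and for a code.

**Lemma B.2 (Information).** Suppose that $\mu$ is random, $\|\mu^1\|,\|\mu^2\|\le r$, and $M\sim\mathsf P_{\mu,1}$ given $\mu$. Then

$$I(\mu;M)\le r^2+2r\sqrt{n\beta}.$$

*Proof.* For $\tau\in(0,1)$, let $\mathsf Q$ be the mixture of $\mathsf P_{\nu,1-\tau}$ over $\nu\sim N(0,\tau I)$. Fix $\mu$ and consider two laws of $(\nu,M)$. Under the first, $\nu\sim N(\mu,\tau I)$ and $M\sim\mathsf P_{\mu,1}$ are independent. The second is the joint law defining $\mathsf Q$. Data processing, the chain rule and Lemma B.1 give

$$\mathrm{KL}(\mathsf P_{\mu,1}\|\mathsf Q)\le\frac{\|\mu\|^2}{2\tau}+\frac{n\beta\tau}{1-\tau}\le r^2+r^2\frac{1-\tau}{\tau}+n\beta\frac\tau{1-\tau}.$$

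Choose $\tau/(1-\tau)=r/\sqrt{n\beta}$ and use $I(\mu;M)\le\mathbb E\,\mathrm{KL}(\mathsf P_{\mu,1}\|\mathsf Q)$. ∎

We next embed an inner product in a regression coefficient. Let $p=d-1$ and $x,y\in\mathbb R^p$. Draw independently two uniform signs $X_1,Y$, a uniform type $\zeta\in\{1,2\}$, and $G\sim N(0,I_p)$. Set $X=(X_1,X')$, where

$$X'=\begin{cases}X_1(x+G),&\zeta=1,\\ Y(y+G),&\zeta=2.\end{cases}\tag{10}$$

**Lemma B.3 (Regression family).** If $\|x\|,\|y\|\le r\le1$, the law (10) belongs to $\mathcal P_{\rm LS}$. Moreover,

$$-4\psi=\kappa\langle x,y\rangle\quad\text{for some}\quad(1+r^2/2)^{-2}\le\kappa\le(1-r^2/4)^{-1}.$$

In particular, $|\kappa-1|\le r^2$ and $\kappa\ge4/9$.

*Proof.* The sub-Gaussian norm is bounded by an absolute constant. Let $U=[x\ \ y]$ and $\Sigma=I+UU^\top/2$. Then

$$\mathbb EXX^\top=\begin{pmatrix}1&x^\top/2\\x/2&\Sigma\end{pmatrix}\succeq\frac I2,\qquad\mathbb EXY=\begin{pmatrix}0\\y/2\end{pmatrix}.$$

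Hence $\|w^\star\|\le1$. Solving the normal equations gives

$$\psi=-\frac{x^\top\Sigma^{-1}y}{4-x^\top\Sigma^{-1}x}.$$

With $\Gamma=U^\top U$, we have $U^\top\Sigma^{-1}U=2I-2(I+\Gamma/2)^{-1}$. Its off-diagonal entry is $\langle x,y\rangle/\det(I+\Gamma/2)$. The claim follows from $1\le\det(I+\Gamma/2)\le(1+r^2/2)^2$ and $0\le x^\top\Sigma^{-1}x\le r^2$. ∎

### B.2 Proof of Theorem 3.2

Every law in $\mathcal P_{\rm LS}$ satisfies Assumptions 1–3 when $L_0$ is large enough. We treat the three terms in turn.

**First term.** Let $X=(X_1,X')$, where $X_1$ is a uniform sign and $X'\sim N(0,I_{d-1})$. Let $Y=X_1Z$ with $Z\sim N(\mu,1)$, and take $X_1,X',Z$ independent. For $|\mu|\le1$, this law belongs to $\mathcal P_{\rm LS}$ and has $\psi=\mu$.

Choose $\mu$ uniformly from $\{-r,r\}$, where

$$r=\tfrac1{10}\min\{1,(n\min\{\beta,1\})^{-1/2}\},$$

and reveal all covariates. If $\beta\le1$, Lemma B.2 bounds the information about $\mu$ by $0.21$. If $\beta>1$, even the raw data carry at most $nr^2/2\le0.005$. By Fano's inequality, every test of the sign errs with probability at least $1/10$. Thus the risk is at least

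$$c\min\Big\{1,\frac1{n\min\{\beta,1\}}\Big\}.\tag{11}$$

**Second term.** Use (10), with $x$ and $y$ independent and uniform on $[-a,a]^p$, where

$$a=r/\sqrt p,\qquad r=\tfrac16\min\{1,p/\sqrt{n\beta}\}.$$

Reveal the collection $\mathcal S$ of all clients' triples $(X_1,Y,\zeta)$. It is independent of $(x,y)$. Given $\mathcal S$, each datum is a known function of $x+G_i$ or of $y+G_i$. Lemma B.2 therefore gives

$$I_0:=I(x,y;M\mid\mathcal S)\le\tfrac1{36}+\tfrac p3\le\tfrac p2.$$

By Definition 2.1, the likelihood of $M$ given $\mathcal S$ is a function of $x$ times a function of $y$. Thus $x$ and $y$ remain independent given $(M,\mathcal S)$. Let $C_x,C_y$ be their posterior covariance matrices, and let $\mathsf h_x,\mathsf h_y$ be their posterior differential entropies. Independence, the arithmetic–geometric mean inequality and Lemma D.3(a) yield

$$\mathrm{Var}(\langle x,y\rangle\mid M,\mathcal S)\ge\mathrm{tr}(C_xC_y)\ge p(\det C_x\det C_y)^{1/p}\ge\frac p{(2\pi e)^2}e^{2(\mathsf h_x+\mathsf h_y)/p}.$$

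We have $\mathbb E(\mathsf h_x+\mathsf h_y)=2p\log(2a)-I_0$. Jensen's inequality now gives

$$\mathbb E\,\mathrm{Var}(\langle x,y\rangle\mid M,\mathcal S)\ge\frac4{\pi^2e^3}\frac{r^4}p\ge\frac{r^4}{64p}.$$

Under the prior, $\mathbb E\langle x,y\rangle^2=r^4/(9p)$. By Lemma B.3, every estimator therefore satisfies

$$
\begin{aligned}
4\|\hat\psi-\psi\|_{L^2}&\ge\|4\hat\psi+\langle x,y\rangle\|_{L^2}-r^2\|\langle x,y\rangle\|_{L^2}\\
&\ge\Big(\frac18-\frac1{108}\Big)\frac{r^2}{\sqrt p}.
\end{aligned}
$$

When $n\beta\ge d^2$, the risk is consequently at least

$$c\,d^3/(n\beta)^2.\tag{12}$$

**Third term.** We prove the bound

$$c\min\{1,(d^2/(n\beta))^s\}.\tag{13}$$

For $d<1025$, it follows from (11). Otherwise, let

$$p=\lfloor(d-1)/2\rfloor,\qquad\ell=\lfloor p/8\rfloor\ge64,\qquad r=10^{-4}\min\{1,p/\sqrt{n\beta}\}.$$

*The instance.* By Lemma D.2, there are vectors $\mu_x\in\mathbb R^p$, indexed by $x\in\{0,1\}^\ell$, with norm $r$ and pairwise distances at least $r/\sqrt2$. Put $w_{xy}=(0,\mu_x,\mu_y)$, appending a zero coordinate if $d$ is even.

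Fix a smooth function $\chi$ that equals one on $[0,1/32]$ and zero on $[1/16,\infty)$. Let $\varphi(w)=\langle e_1,w\rangle\chi(\|w\|^2)$. Its derivatives have operator norms bounded independently of $d$. Define

$$F(w)=\alpha r^{s+1}\sum_{x,y}(-1)^{x\cdot y}\varphi\Big(\frac{w-w_{xy}}r\Big).$$

The summands have disjoint supports, so $\|D^jF\|\le C_j\alpha r^{s+1-j}$, where $C_j$ depends only on $j$. Also, for a constant $C'$ depending only on $s$,

$$\|D^{k+1}F(w)-D^{k+1}F(w')\|\le C'\alpha\min\{r^{s-k},\ r^{s-k-1}\|w-w'\|\}\le C'\alpha\|w-w'\|^{s-k}.$$

Choose $\alpha=\alpha(s)\le1/8$ so that $C'\alpha\le1/2$ and $\|D^jF\|\le1/2$ for $1\le j\le k+1$.

A datum is $\xi=(\zeta,Z)$ with $\zeta$ uniform on $\{1,2\}$. Given $\zeta=1$, let $Z\sim N(\mu_x,I)$. Given $\zeta=2$, let $Z\sim N(\mu_y,I)$. Let $V(\xi)\in\mathbb R^d$ have $2Z$ in the corresponding $p$-dimensional block and zeros elsewhere, so that $\mathbb EV=w_{xy}$. Take

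$$h(w;\xi)=w-V(\xi)+\nabla F(w).$$

This is the gradient of a $1/2$-strongly convex loss. It does not depend on the unknown pair $(x,y)$, and it satisfies Assumptions 1–3 for large $L_0$.

Within distance $r/8$ of $w_{xy}$, we have $\nabla F=\alpha r^s(-1)^{x\cdot y}e_1$. Since $\alpha r^s\le r/8$, it follows that

$$w^\star=w_{xy}-\alpha r^s(-1)^{x\cdot y}e_1,\qquad\psi=-\alpha r^s(-1)^{x\cdot y}.$$

*The posterior.* Draw $x$ and $y$ independently and uniformly, and reveal the types. As before, the posterior is a product $\pi_1\otimes\pi_2$. Since $\ell\ge p/16$, Lemma B.2 gives

$$\mathbb E\big[\mathrm{KL}(\pi_1\|\mathrm{unif})+\mathrm{KL}(\pi_2\|\mathrm{unif})\big]\le3\cdot10^{-4}p\le\ell/200.$$

With probability at least $1/2$, both divergences are therefore at most $\ell/100$. Work on this event.

The set $B_i=\{x:\pi_i(x)>2^{-3\ell/4}\}$ has uniform measure at most $2^{-\ell/4}$. Lemma D.3(b) gives

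$$\pi_i(B_i)\le\frac{\ell/100+\log2}{(\ell/4)\log2}\le\frac18.$$

Outside $B_i$, the vector $\pi_i$ has squared Euclidean norm at most $2^{-3\ell/4}$. The Hadamard matrix $((-1)^{x\cdot y})_{x,y}$ has operator norm $2^{\ell/2}$. Hence

$$\big|\mathbb E_{\pi_1\otimes\pi_2}(-1)^{x\cdot y}\big|\le\tfrac14+2^{\ell/2}\,2^{-3\ell/4}\le\tfrac12.$$

The posterior variance of $\psi$ is at least $\frac34\alpha^2r^{2s}$ on this event. This proves (13).

If $n\beta<d^2$, the bound (13) is a constant. Otherwise, (11), (12) and (13) all apply. In both cases, $\mathfrak R\ge c\Phi$. ∎

### B.3 Proof of Theorem 3.3

Use (10) and reveal $\mathcal S$. In this proof the seed remains random. Because the protocol is non-interactive, the joint law $\mathsf Q_y$ of the seed, $\mathcal S$ and the messages of type-2 clients depends only on $y$. Given the seed and $\mathcal S$, the other messages are independent of these, and their law depends only on $x$.

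Let $\tau=\min\{1/(128n\beta),1/(4p)\}$ and $g\sim N(0,I_p)$. Apply Lemma B.1 to the type-2 messages, with $\mu=0$ and $\sigma=1$, and average over the seed and $\mathcal S$. This gives a law $\mathsf Q$ with

$$\mathbb E_g\,\mathrm{KL}(\mathsf Q\|\mathsf Q_{\pm\sqrt\tau g})\le1/128.$$

By Pinsker's inequality and the triangle inequality, $\mathbb E_g\,\mathrm{TV}(\mathsf Q_{\sqrt\tau g},\mathsf Q_{-\sqrt\tau g})\le1/8$.

The median of $\|g\|^2$ exceeds $p/4$, and $\Pr(\|g\|^2>4p)\le1/4$. The event $p/4\le\|g\|^2\le4p$ thus has probability at least $1/4$. It contains some $g$ for which the total variation distance is at most $1/2$.

Fix this $g$, and take $x=g/(2\sqrt p)$ and $y=\pm\sqrt\tau g$. Both vectors have norm at most one. The two laws of the full observation are within total variation $1/2$. By Lemma B.3, the two values of $\psi$ have opposite signs and magnitude at least $|\langle x,y\rangle|/9\ge\sqrt{\tau p}/72$. Le Cam's two-point bound gives risk at least $c\tau p\ge c\min\{1,d/(n\beta)\}$. ∎

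## C Proofs of the Corollaries

**Proof of Corollary 3.1.** The bounds (11) and (12) were proved within $\mathcal P_{\rm LS}$. For the upper bound, apply Theorem 3.1 with $s=2+1/\delta$. The condition $n\beta\ge d^{2+\delta}$ gives $(d^2/(n\beta))^s\le d^3/(n\beta)^2$. ∎

**Proof of Corollary 3.2.** Take $n_1=\lfloor n/(K\log n)\rfloor$, so that $n_0=n(1-o(1))$ clients remain for Step 4. In that step, clip to the same range $[-B,B]$ and use unbiased random rounding to $2^b$ equally spaced points. Its variance is at most $4B^24^{-b}$. Output $\tilde\psi$. As before, it suffices to study the ideal process.

Now $\omega\le C(\log n)^{2s+2}d/(nb)$. For large $C_s$, the hypothesis gives $(d\omega)^s+d\omega^2=o(1/n)$. The calculation in Section A.2, with $\langle\hat v,g\rangle$ in place of $S$, shows that

$$\tilde\psi-\psi=-(S-\langle\hat v,g\rangle)+o_P(n^{-1/2}).$$

Conditionally on $(\bar w,\hat v)$, the difference

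$$S-\langle\hat v,g\rangle-\frac1{n_0}\sum_{i\text{ in Step 4}}\langle v^\star,h(w^\star;\xi_i)\rangle$$

is an average of $n_0$ independent centered variables. By Assumption 2 with $j=0,1$, each has variance at most

$$C\big(\Lambda^24^{-b}\|\hat v\|^2+\|\hat v-v^\star\|^2+r^2\big),\qquad r=\|\bar w-w^\star\|.$$

The expectation of this bound tends to zero. Indeed, $\Lambda2^{-b}\to0$, and Lemmas A.2 and A.3 give $\mathbb Er^2\to0$ and

$$\mathbb E\|\hat v-v^\star\|^2\le C\big(d\omega+n^{-2}+\mathbb Er^{2\min\{1,s-1\}}\big)\to0.$$

The difference is therefore $o_P(n^{-1/2})$. Finally, replacing the average over $n_0$ clients by the average over all $n$ changes it by $o_P(n^{-1/2})$. ∎

**Proof of Corollary 3.3.** On $[-\sqrt\lambda,\sqrt\lambda]\times\mathcal W$, define

$$\tilde h((t,w);\xi)=\Big(t-\frac{\sqrt\lambda}Lf(w;\xi),\ h(w;\xi)\Big).$$

The first coordinate of its population zero is $(\sqrt\lambda/L)\,\mathbb Ef(w^\star;\xi)$. The quadratic form of its population Jacobian in direction $(a,v)$ is at least

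$$a^2-\sqrt\lambda\,|a|\,\|v\|+\lambda\|v\|^2\ge\tfrac12(a^2+\lambda\|v\|^2).$$

Thus $\tilde h$ satisfies Assumptions 1–3 in dimension $d+1$, with constants depending only on $\lambda,L,R$. Apply Theorem 3.1 and rescale. ∎

## D Other Technical Lemmas

The following standard results are used above.

**Lemma D.1 (Borell [18]).** Let $G$ be a standard Gaussian vector, $0<t<1$, and $F\ge0$ integrable. Put $U_tF(x)=\mathbb EF(tx+\sqrt{1-t^2}\,G)$. Then

$$\mathbb E\log U_tF(G)\ge\frac1{1-t^2}\log\mathbb EF(G)^{1-t^2}.$$

This is Gaussian reverse hypercontractivity with exponents $0$ and $1-t^2$.

**Lemma D.2 (Varshamov–Gilbert [25, Lemma 2.9]).** For $p\ge8$, the cube $\{-1,1\}^p$ contains at least $2^{p/8}$ points with pairwise Hamming distances at least $p/8$.

**Lemma D.3.**

(a) A density on $\mathbb R^p$ with covariance $\Sigma$ and differential entropy $\mathsf h$ satisfies $\det\Sigma\ge(2\pi e)^{-p}e^{2\mathsf h}$.

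(b) For probability measures $\pi,\pi_0$ and an event $B$ with $0<\pi_0(B)<1$,

$$\pi(B)\le\frac{\mathrm{KL}(\pi\|\pi_0)+\log2}{\log(1/\pi_0(B))}.$$

Part (a) is the maximum-entropy property of the Gaussian distribution. Part (b) is data processing applied to the indicator of $B$.
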